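# Provable Emergence of In-Context Temporal Difference Learning in Deep Linear Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer pretrained with temporal difference (TD) learning on many policy evaluation tasks can end up running TD in its own forward pass. The in-context TD weights are known to minimize the pretraining loss as the depth grows, but this does not show that pretraining reaches them. We prove that it does. For a looped linear Transformer of depth $L$, multi-task TD with a constant step size between $C/L^2$ and $c/L$ takes every sufficiently small initialization to in-context TD, up to an error that we bound. Our first theorem covers sampled trajectories, nonreversible chains, features that cannot represent the value function, and every discount factor, with attention keys that read the current state. Our second theorem trains all parameters of the model of Wang, Chandra and Zhang (2025), on symmetric chains at every discount factor and on general chains at small ones. The step size threshold $L^{-2}$ is sharp. Below it, the same algorithm on the same tasks can converge to an exact global minimizer of the pretraining loss that is not in-context TD and fails on new tasks.

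## 1 Introduction

In in-context reinforcement learning (ICRL), a network with frozen parameters learns a new task from the experience in its input. Supervised pretraining obtains such a network by imitating an RL algorithm (Laskin et al., 2023). Reinforcement pretraining has no algorithm to imitate. It applies ordinary RL updates across many tasks, and a learning algorithm appears inside the network anyway (Duan et al., 2016).

The clearest instance is policy evaluation. Wang et al. (2025a) pretrain a linear Transformer with TD (Sutton, 1988) and observe weights under which each layer performs one step of batch TD on the context. For one layer, they show that these weights lie in an invariant set of the expected update. Wang et al. (2025b) show that the norm of the expected update (NEU) at these weights tends to zero with the depth. Two questions remain.

1. Does pretraining, started near zero, reach the in-context TD weights?
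2. Is minimizing the pretraining loss enough to explain why they appear?

The first question is hard because the output is a polynomial of high degree in the weights, and because the TD update is in general not a gradient. With nonlinear function approximation, TD can diverge even on-policy (Tsitsiklis and Van Roy, 1997). Under the assumptions below, we answer yes to the first question and no to the second.

1. **(Emergence from Sampled Trajectories)** Multi-task TD reaches a positive multiple of the weights observed by Wang et al. (2025a). We assume neither reversibility nor realizability, and the discount factor is arbitrary (Theorem 1).
2. **(Emergence with All Parameters Trained)** We then take the prompt, parameter space and updates of Wang et al. (2025b) unchanged. Multi-task TD and Monte Carlo (MC) both reach in-context TD with a learned preconditioner, if the chains are symmetric or the discount factor is small (Theorem 2).
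3. **(Inference Time Convergence)** The pretrained network solves tasks outside the pretraining distribution. Accuracy $\epsilon$ takes depth $O(\log(1/\epsilon))$ and $O(\log^2(1/\epsilon))$ minibatch updates (Corollary 1).
4. **(A Step Size Threshold)** On one task distribution covered by Theorem 2, step sizes below $c/L^2$ lead to a zero of the NEU loss that does not generalize (Theorem 3).

One mechanism drives the positive results. Near zero, all $L$ layers contribute the same gradient, so the first update is large. It lands where the forward pass converges well before its last layer. From then on the depth is almost irrelevant, and pretraining follows a differential equation that we analyze globally.

## 2 Related Works

Lin et al. (2024) analyze supervised pretraining for ICRL, and Park et al. (2025) study minimizers of a regret loss for one attention layer. Following Wang et al. (2025b), Xie et al. (2026a,b) study in-context TD and its emergence with softmax attention and with chain of thought. He et al. (2026) construct weights for kernel TD. Our results differ from constructions and statements about minimizers in that they follow the iterates of the pretraining algorithm.

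Liang and Lai (2026) and Mo et al. (2026) prove convergence of training to in-context SARSA and Q-learning, respectively. Their losses imitate a teacher's update, and their guarantees are local. Zhao et al. (2026) study the recovery of effective TD parameters by full-batch gradient descent on top of a fixed context encoder. We start near zero and train with sampled rewards and bootstrapped targets.

For in-context regression, training dynamics are analyzed by Zhang et al. (2024) for one layer and by Gatmiry et al. (2024) and Huang et al. (2025) for looped models. Those arguments rely on a decreasing loss, which multi-task TD does not have in general.

Several ingredients of our proofs are known. Replacing a weight-tied network by its fixed point is the idea of deep equilibrium models (Bai et al., 2019). A large first step is central in Ba et al. (2022) and Damian et al. (2022), and Li et al. (2019) show that step sizes can affect generalization. Scale invariance changes the effective step size (Arora et al., 2019). TD is a gradient method on reversible chains (Ollivier, 2018). Our sign identity (10) is in the spirit of the analysis of linear system identification by Hardt et al. (2018). The tracking argument is a finite-time version of the ODE method (Borkar, 2008).

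## 3 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm. A matrix is *stable* if all its eigenvalues have positive real part. The constants $c,C>0$ may change from line to line. They depend only on the task distribution and the discount factor unless stated otherwise.

### 3.1 Policy Evaluation

Fix $\gamma\in(0,1)$. A task consists of an irreducible transition matrix $P$ on a finite state space, a reward vector $r$, and a feature matrix $\Phi$ with rows $\phi(s)^\top\in\mathbb R^d$. We assume $|r(s)|\le1$ and $|\phi(s)|\le1$. The value function is $v=(I-\gamma P)^{-1}r$.

Let $D$ be the diagonal matrix of the stationary distribution, and let $\langle e,e'\rangle_D=e^\top De'$. Jensen's inequality gives $|Pe|_D\le|e|_D$, so
$$\langle e,(I-\lambda\gamma P)e\rangle_D\ge(1-\gamma)|e|_D^2\qquad\text{for }\lambda\in[0,1].\tag{1}$$
The *moments* of the task are
$$\Sigma_0=\Phi^\top D\Phi,\qquad \Sigma_1=\gamma\Phi^\top DP\Phi,\qquad g=\Phi^\top Dr.$$
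The TD fixed point is $v^\circ=\Phi(\Sigma_0-\Sigma_1)^{-1}g$. Its Bellman residual is $D$-orthogonal to the columns of $\Phi$. If $\Phi$ is invertible, then $v^\circ=v$.

### 3.2 Linear Attention and Transformer

A prompt has context tokens $x_i=(\phi_i;\gamma\phi_i')\in\mathbb R^{2d}$ with labels $y_i^0=R_i$ for $i=1,\dots,m$. It also has a query token $x_q=(\phi(s);0)$ with label $y_q^0=0$. The looped Transformer of Wang et al. (2025b) has parameter $\theta=(A,u)\in\mathbb R^{2d\times2d}\times\mathbb R^{2d}$. Its layers leave the tokens fixed and update every label by
$$y_j^{l+1}=y_j^l+\varsigma\sum_{i=1}^m(y_i^l+u^\top x_i)\,x_i^\top Ax_j.\tag{2}$$
The output is $\mathrm{TF}_L(s;\theta)=-y_q^L$. We write
$$A=[-U^\top,\;V^\top],\qquad U=[U_1,U_2],\qquad V=[V_1,V_2],$$
with $d\times d$ blocks $U_1,U_2,V_1,V_2$. We consider two settings.

**Sampled prompts.** As in Wang et al. (2025a), the context is a trajectory and $\varsigma=1/m$. We take a stationary trajectory $S_0,\dots,S_m$ and set $\phi_i=\phi(S_{i-1})$, $\phi_i'=\phi(S_i)$, $R_i=r(S_{i-1})$. We let $\hat\Sigma_0,\hat\Sigma_1,\hat g$ be the averages of $\phi_i\phi_i^\top$, $\gamma\phi_i\phi_i'^\top$, $\phi_iR_i$. In this setting we restrict the keys to the current features, which means $U_2=V_2=0$. All entries of $U_1$, $V_1$ and $u$ are trained.

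**Enumerated prompts.** As in Wang et al. (2025b), there are $n=d=m$ states, $\Phi=I$ and $\varsigma=1$. The tokens are the columns of $X=X(P)=[I;\gamma P^\top]\in\mathbb R^{2n\times n}$, and the labels are the entries of $r$. All entries of $A$ and $u$ are trained.

### 3.3 In-Context Temporal Difference Learning

Induction on (2) gives $y_j^l=y_j^0+z_l^\top Ax_j$, where $z_0=0$ and
$$z_{l+1}=z_l+\varsigma\sum_i\big(R_i+u^\top x_i+\gamma\phi_i'^\top Vz_l-\phi_i^\top Uz_l\big)x_i.\tag{3}$$
The output is therefore $\phi(s)^\top w_L$ with $w_l=Uz_l$. If $U=V$ and $u=0$, then
$$w_{l+1}=w_l+\varsigma\sum_i\big(R_i+\gamma\phi_i'^\top w_l-\phi_i^\top w_l\big)\,Ux_i.\tag{4}$$
This is batch TD with update directions $Ux_i$. The weights $A^{\mathrm{TD}}$ of Wang et al. (2025a,b) are $U=V=[I,0]$. Their multiple $aA^{\mathrm{TD}}$ runs ordinary batch TD with step size $a$.

We let $\mathcal T$ be the following subspace, on which (4) holds when $u=0$. For sampled prompts, $\mathcal T=\{A:U_1=V_1\}$. For enumerated prompts,
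$$\mathcal T=\{A:U-V\in\mathcal Z\},\qquad \mathcal Z=\{\Xi:\Xi X(P)=0\text{ for all stochastic }P\}.$$
The directions in $\mathcal Z$ have no effect on any enumerated prompt. In this setting (4) reads $w_{l+1}=w_l+UX(r+\gamma Pw_l-w_l)$, so $UX$ is a preconditioner.

### 3.4 Multi-Task TD and MC

Each update draws $b$ independent tasks. For each task it builds a prompt and draws a stationary transition $(S,S')$. It then sets
$$\theta_{k+1}=\theta_k+\frac\alpha b\sum_{\text{tasks}}\delta\,\nabla_\theta\mathrm{TF}_L(S;\theta_k).$$
For TD, $\delta=r(S)+\gamma\mathrm{TF}_L(S';\theta_k)-\mathrm{TF}_L(S;\theta_k)$. For MC, $\delta$ is a sampled return from $S$ minus $\mathrm{TF}_L(S;\theta_k)$. The step size $\alpha$ and the depth $L$ never change.

For enumerated prompts we also allow the *expected update*, in which the minibatch average is replaced by its mean. The NEU loss is the norm of that mean.

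## 4 Emergence under Reinforcement Pretraining

Both theorems of this section have the same quantitative conclusion, so we name it.

**Definition 1.** Pretraining *finds* $A_\star\in\mathcal T$ if there are $c,C>0$ with the following property. For a number of updates $T$ and a failure probability $\eta\in(0,1)$, put
$$\tau=1+\frac{T}{\alpha L^2},\qquad \varepsilon=|\theta_0|+e^{-c\alpha L^2}+\sqrt{\frac{\log(2Tb/\eta)}{\min\{b,m\}}}.$$
Suppose that
$$C/L^2\le\alpha\le c/L,\qquad|\theta_0|\le c/L,\qquad\varepsilon\tau^2\le c.$$
Then, with probability at least $1-\eta$, for all $1\le k\le T$,
$$|u_k|+\operatorname{dist}\Big(\frac{A_k}{\alpha L},\mathcal T\Big)\le C\big(e^{-ck/(\alpha L^2)}+\varepsilon\tau\big),\tag{5}$$
$$\Big|\frac{A_k}{\alpha L}-A_\star\Big|\le C\Big(e^{-ck/(\alpha L^2)}+\varepsilon\tau^2+\frac1{\alpha L^2}+L|\theta_0|\Big).\tag{6}$$
For enumerated prompts, $\min\{b,m\}$ is replaced by $b$. For the expected update, the square root is omitted.

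Bound (5) says that the network runs TD, and (6) identifies its step size and preconditioner. For example, take $\alpha=L^{-3/2}$, $b=L$, sampled contexts of length $L$, $\eta=1/L$ and any $|\theta_0|\le L^{-3/2}$. After $T=\lceil\sqrt L\log^2L\rceil$ updates, both bounds are $\tilde O(L^{-1/2})$.

### 4.1 Sampled Trajectories

**Assumption 1.**

1. The mixing times are uniformly bounded, and $\Sigma_0\succeq\sigma_0I$ almost surely for some $\sigma_0>0$.
2. For every signed permutation matrix $O$, the task $(P,r,\Phi O)$ has the same law as $(P,r,\Phi)$.
3. $\mathbb E[rr^\top\mid P,\Phi]\succ0$ almost surely, and $\Sigma_1\ne0$ with positive probability.

Part 2 is a feature symmetry of the kind used by Wang et al. (2025a). Any task distribution satisfies it after the feature coordinates are randomly permuted and signed, an operation that changes neither $v$ nor $v^\circ$.

**Theorem 1.** *Use sampled prompts, let Assumption 1 hold, and let $\gamma\in(0,1)$ be arbitrary. Then multi-task TD finds*
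$$A_\star=\frac{\mathbb E|g|^2}{\sqrt2\,d}\,A^{\mathrm{TD}}.$$
*If moreover $\Phi$ is a signed permutation matrix and $\mathbb E[rr^\top\mid P,\Phi]=\sigma^2I$, then multi-task MC also finds a positive multiple of $A^{\mathrm{TD}}$.*

The proof is in Appendix A.3. Wang et al. (2025b) speculate from their experiments that TD and MC pretraining reach the same weights. In our setting this is true, up to scale, for signed one-hot features. It does not extend to general features, for which $A^{\mathrm{TD}}$ need not even be an equilibrium of the limiting MC dynamics (Remark 1 in Appendix A.3).

### 4.2 All Parameters Trained

**Assumption 2.**

1. The law of $P$ is invariant under relabeling the states.
2. $\mathbb E[r\mid P]=0$ and $\mathbb E[rr^\top\mid P]=\sigma^2I$ for some $\sigma>0$.
3. With positive probability, $P$ is invertible and is not fixed by every relabeling.

**Theorem 2.** *Use enumerated prompts and let Assumption 2 hold. In each case below, multi-task TD and multi-task MC each find a matrix $A_\star$ with $U=V$.*

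*(a) The discount factor is arbitrary, $P$ is symmetric, and its second largest eigenvalue attains its essential supremum with positive probability. In this case the learned preconditioner $UX$ is positive definite for every symmetric stochastic matrix.*

*(b) The chains are arbitrary and $\gamma\le\gamma_0$, where $\gamma_0>0$ depends on the task distribution. In this case $A_\star\to\frac{\sigma^2}{\sqrt2\,n}A^{\mathrm{TD}}$ as $\gamma\to0$.*

The proof is in Appendix A.4. The eigenvalue condition in (a) holds whenever $P$ takes finitely many values, as for symmetric random walks on unweighted random graphs. Case (b) covers the Boyan chain distribution of Wang et al. (2025b) with randomly relabeled states.

### 4.3 Reduction to an Equilibrium Flow

Two lemmas prepare the proofs. In both settings, (3) gives
$$\mathrm{TF}_L(s;\theta)=\phi(s)^\top K\sum_{l=0}^{L-1}(I-N)^lf(u),\tag{7}$$
with the following coefficients.

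| Prompt | $K$ | $N$ | $f(u)$ |
|---|---|---|---|
| sampled | $U_1$ | $\hat\Sigma_0U_1-\hat\Sigma_1V_1$ | $\hat g+[\hat\Sigma_0,\hat\Sigma_1]u$ |
| enumerated | $UX$ | $UX-\gamma PVX$ | $r+X^\top u$ |

To see this, let $a_l$ be the upper half of $z_l$. For enumerated prompts $z_l=Xa_l$. In both settings $a_{l+1}=(I-N)a_l+f(u)$ and $w_l=Ka_l$.

The matrices $K$ and $N$ are linear in $A$. If $A=\beta B$ and $N(B)$ is invertible, then (7) becomes
$$\mathrm{TF}_L(s;\theta)=\phi(s)^\top K(B)N(B)^{-1}\big(I-(I-\beta N(B))^L\big)f(u).\tag{8}$$

**Lemma 1.** *For every compact set of stable matrices $N$, there are $c,C>0$ such that, for $0<\beta\le c$, the matrix $(I-\beta N)^L$ and its derivative in $N$ have norm at most $Ce^{-c\beta L}$.*

The proof is in Appendix A.1. The lemma lets us drop the last power in (8).

Define the *equilibrium prediction* $v_{A,u}=\Phi KN^{-1}f(u)$, with sample moments replaced by the moments of the task, and write $v_A=v_{A,0}$. Let $\mathcal O$ be the open set of $A$ for which this $N$ is stable on the whole compact support of the law of $(\Sigma_0,\Sigma_1)$, or of $P$ for enumerated prompts. For $A\in\mathcal T\cap\mathcal O$ we have $v_A=v^\circ$. Finally, define
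$$F(A)=\mathbb E[\delta\,\nabla_Av_A(S)],\qquad\Gamma=\mathbb E\big[Y\,\nabla_A\big(\phi(S)^\top Kf(0)\big)\big].$$
Here $\delta$ is computed from $v_A$, and $Y$ is $r(S)$ for TD and the return for MC. The field $F$ is smooth on $\mathcal O$. The matrix $\Gamma$ is the direction of the first update.

**Lemma 2.** *Let the assumption of the relevant setting hold. Suppose that the solution of*
$$\dot A=F(A),\qquad A(0)=\Gamma\tag{9}$$
*stays in $\mathcal O$ and converges to $A_\star\in\mathcal T\cap\mathcal O$. Suppose also that no nonzero direction in $\mathcal T^\perp$ makes the derivative of $v_A$ at $A_\star$ vanish almost surely. Then pretraining finds $A_\star$.*

The proof is in Appendix A.2. The first update has size $\beta=\alpha L$. Lemma 1 needs $\beta$ small and $\beta L$ large, and these two requirements give the range of step sizes.

Lemma 2 also shows why bootstrapping emerges. For sampled prompts, (9) stays on the plane $U_1=aI$, $V_1=\lambda aI$. There the network computes the TD fixed point for the discount factor $\lambda\gamma$. The first update produces $\lambda=0$, which is in-context regression of the reward. With $J_\lambda=\Sigma_0-\lambda\Sigma_1$ and $q_\lambda=\Sigma_1J_\lambda^{-1}g$, we will show that
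$$\mathbb E[\delta\,\partial_\lambda v_A(S)]=(1-\lambda)\,\mathbb E\big[q_\lambda^\top J_\lambda^{-1}q_\lambda\big].\tag{10}$$
By (1), the quadratic form is nonnegative for each task. No task pushes $\lambda$ away from $1$.

## 5 Inference Time Convergence

We now freeze the weights and change the task. The test family depends on the setting.

- After Theorem 1, fix $\kappa>0$. Take all prompts, of any length and any discount factor, with features and rewards bounded by $1$ and with $x^\top(\hat\Sigma_0-\hat\Sigma_1)x\ge\kappa|x|^2$ for all $x$. The target $\bar v(s)=\phi(s)^\top(\hat\Sigma_0-\hat\Sigma_1)^{-1}\hat g$ is the least-squares TD estimate (Bradtke and Barto, 1996).
- After Theorem 2(a), take all symmetric chains on $n$ states. After Theorem 2(b), take all chains on $n$ states, decreasing $\gamma_0$ if necessary. The discount factor is unchanged and the target is $\bar v=v$.

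**Corollary 1.** *There are $c',C'>0$, depending also on the test family, with the following property. Suppose that $\alpha L\le c'$ and that (5) and (6) hold with right sides at most $c'$. Then, for every test prompt and query,*
$$|\mathrm{TF}_L(s;\theta_k)-\bar v(s)|\le C'\big(e^{-ck/(\alpha L^2)}+\varepsilon\tau+e^{-c'\alpha L^2}\big).$$

The proof is in Appendix A.5. Take $\alpha L$ to be a small constant and $\theta_0$ small enough. Accuracy $\epsilon$ is then reached with $L=O(\log(1/\epsilon))$ and $T=O(\log^2(1/\epsilon))$, using minibatches and sampled contexts of size $\tilde O(\epsilon^{-2})$.

## 6 A Global Minimizer without Emergence

The lower bound on the step size cannot be removed. Consider enumerated prompts, the expected TD or MC update, and $\theta_0=0$.

Pretrain on the simple random walk on a 5-cycle with uniformly random state labels and independent rewards that are uniform on $[-1,1]$. This distribution satisfies the hypotheses of Theorem 2(a).

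Test on the chain whose transition probabilities all equal $1/5$, with any nonzero reward vector that sums to zero. Let $\mathrm{err}_k=|\mathrm{TF}_L(\cdot\,;\theta_k)-v|/|v|$ on this task.

**Theorem 3.** *For every $\gamma\in(0,1)$ there are $c,C>0$ such that the following hold for all $L\ge C$.*

1. *If $0<\alpha\le c/L^2$, then $\theta_k$ converges to a parameter that predicts the values of all pretraining tasks exactly, and so has zero NEU loss. Its matrix $A$ is not in $\mathcal T$, and $\mathrm{err}_k\ge c$ for all $k$.*
2. *If $C/L^2\le\alpha\le c/L$, then $\mathrm{err}_k\le Ce^{-c\alpha L^2}$ at $k=\lceil(\alpha L^2)^2\rceil$.*

The proof is in Appendix A.6. The two regimes share the model, the tasks, the loss and the initialization. Loss minimization alone therefore cannot explain the emergence of in-context TD.

## 7 Limitations and Future Works

Our two emergence theorems make different restrictions. Theorem 1 fixes half of $A$ at zero, so the use of current features in the keys is given and the bootstrapping is learned. Theorem 2 trains all of $A$, but needs symmetric chains or a small discount factor. We do not prove a result with all of $A$ trained, arbitrary chains and an arbitrary discount factor together. In particular, we do not cover the exact experiment of Wang et al. (2025b), which also uses Adam and fixed state labels.

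The bounds hold over a finite range of updates. For the expected update from $\theta_0=0$, this range is exponentially long in $\alpha L^2$, but we do not identify the limit as $k\to\infty$. The constants come from compactness and Grönwall's inequality, and we do not claim that they are polynomial in $d$ or $1/(1-\gamma)$. Theorem 3 shows that small steps can fail, not that they always do. Finally, we treat only linear attention and policy evaluation, and we report no experiments.

## 8 Conclusion

We have followed reinforcement pretraining of a deep linear Transformer from a small initialization to in-context TD. The first update creates a convergent in-context solver for the rewards, and later updates teach it to bootstrap. The resulting network evaluates policies on tasks it has never seen. With a step size below the order $L^{-2}$, pretraining can instead fit its tasks perfectly without learning this algorithm.

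## References

- S. Arora, Z. Li, K. Lyu (2019). Theoretical analysis of auto rate-tuning by batch normalization. ICLR.
- J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang (2022). High-dimensional asymptotics of feature learning: How one gradient step improves the representation. NeurIPS.
- S. Bai, J. Z. Kolter, V. Koltun (2019). Deep equilibrium models. NeurIPS.
- V. Borkar (2008). *Stochastic Approximation: A Dynamical Systems Viewpoint.* Cambridge University Press.
- S. Bradtke, A. Barto (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning.*
- A. Damian, J. Lee, M. Soltanolkotabi (2022). Neural networks can learn representations with gradient descent. COLT.
- Y. Duan et al. (2016). RL$^2$: Fast reinforcement learning via slow reinforcement learning. arXiv:1611.02779.
- K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, S. Kumar (2024). Can looped Transformers learn to implement multi-step gradient descent for in-context learning? ICML.
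- M. Hardt, T. Ma, B. Recht (2018). Gradient descent learns linear dynamical systems. *JMLR.*
- B. He, J. Dong, L. Lin, X. Cheng (2026). One for all: A non-linear Transformer can enable cross-domain generalization for in-context reinforcement learning. arXiv:2605.09727.
- J. Huang, Z. Wang, J. Lee (2025). Transformers learn to implement multi-step gradient descent with chain of thought. arXiv:2502.21212.
- M. Laskin et al. (2023). In-context reinforcement learning with algorithm distillation. ICLR.
- Y. Li, C. Wei, T. Ma (2019). Towards explaining the regularization effect of initial large learning rate in training neural networks. NeurIPS.
- H. Liang, L. Lai (2026). Transformers provably implement in-context reinforcement learning with policy improvement. arXiv:2605.05755.
- L. Lin, Y. Bai, S. Mei (2024). Transformers as decision makers: Provable in-context reinforcement learning via supervised pretraining. ICLR.
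- Y. Mo, Y. Zhao, F. Kong (2026). From policy evaluation to off-policy control: Provable emergence of in-context Q-learning. arXiv:2610.18057.
- Y. Ollivier (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.
- C. Park, X. Liu, A. Ozdaglar, K. Zhang (2025). Do LLM agents have regret? A case study in online learning and games. ICLR.
- D. Paulin (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability.*
- R. Sutton (1988). Learning to predict by the methods of temporal differences. *Machine Learning.*
- J. Tsitsiklis, B. Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control.*
- J. Wang, E. Blaser, H. Daneshmand, S. Zhang (2025a). Transformers can learn temporal difference methods for in-context reinforcement learning. ICLR.
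- J. Wang, R. Chandra, S. Zhang (2025b). Towards provable emergence of in-context reinforcement learning. NeurIPS. arXiv:2509.18389.
- Z. Xie, X. Liu, C. Chen, S. D. Liu, R. Chandra, S. Zhang (2026a). Beyond linear attention: Softmax Transformers implement in-context reinforcement learning. arXiv:2605.07333.
- Z. Xie, X. Liu, R. Chandra, S. Zhang (2026b). Convergence and emergence of in-context reinforcement learning with chain of thought. arXiv:2605.07123.
- R. Zhang, S. Frei, P. Bartlett (2024). Trained Transformers learn linear models in-context. *JMLR.*
- Y. Zhao, Y. Mo, Z. Wang, B. Tang, C. Xu, F. Kong (2026). Provable Transformer context compression for in-context reinforcement learning. arXiv:2610.20004.

## A Proof of Theoretical Results

### A.1 Lemma 1

The spectra lie in a compact subset of the open right half-plane. Surround it by a contour in that half-plane. On the contour, the resolvents $(\zeta I-N)^{-1}$ are uniformly bounded, and $|1-\beta\zeta|\le e^{-c\beta}$ for small $\beta$. Both bounds follow from
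$$(I-\beta N)^L=\frac1{2\pi i}\oint(1-\beta\zeta)^L(\zeta I-N)^{-1}\,d\zeta$$
and its derivative in $N$. ∎

### A.2 Lemma 2

Put $\beta=\alpha L$, $h=1/(\alpha L^2)$ and $B_k=A_k/\beta$. By the choice of constants in Definition 1, we may take $\beta$, $h$, $L|\theta_0|$ and $\varepsilon\tau^2$ as small as needed. Note that $\alpha=h\beta^2\le h$.

We use McDiarmid's inequality for Markov chains (Paulin, 2015). Suppose a function of $m+1$ consecutive states changes by at most $a$ when one state is changed. Then it deviates from its mean by more than $t$ with probability at most $2\exp(-c_0t^2/(ma^2t_{\rm mix}))$, where $c_0$ is an absolute constant.

Apply this with $a=4/m$ to each entry of the sample moments. With probability at least $1-\eta/2$, all $Tb$ sampled contexts have moments within $C\varepsilon$ of their means.

Below we also replace each minibatch average of bounded terms, computed from the true moments, by its mean given $\theta_k$. By Hoeffding's inequality, all these replacements have error at most $C\varepsilon$ with probability at least $1-\eta/2$. We work on both events.

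**Step 1: the first update.** Since $L|A_0|$ is small, the sum in (7) equals $L(I+O(L|A_0|))$ and has derivative $O(L^2)$ in $A$. At $\theta_0$, both $\mathrm{TF}_L$ and $\nabla_u\mathrm{TF}_L$ are therefore $O(L|A_0|)$, and
$$L^{-1}\nabla_A\mathrm{TF}_L(S)=\nabla_A\big(\phi(S)^\top Kf(0)\big)+O(L|\theta_0|).$$
Since $B_0=hLA_0$, we obtain
$$|B_1-\Gamma|\le C(\varepsilon+L|\theta_0|),\qquad|u_1|\le C|\theta_0|.\tag{11}$$

**Step 2: later updates.** Let $\mathcal K\subset\mathcal O$ be a compact neighborhood of the closure of the trajectory (9). Suppose that $B_k\in\mathcal K$ and $|u_k|\le1$. For small $\varepsilon$, the matrices $N(B_k)$ built from the sample moments lie in a fixed compact set of stable matrices.

By (8) and Lemma 1, the output and its gradient in $(B,u)$ are within $C\varepsilon$ of those of $v_{B,u}$. As $\nabla_A=\beta^{-1}\nabla_B$, this gives
$$B_{k+1}=B_k+h\big(F(B_k)+O(\varepsilon+|u_k|)\big).$$

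To control $u$, write $v_{B,u}=v_B+\Psi u$, where the matrix $\Psi$ does not depend on $r$ or $u$. The mean update of $u$ vanishes at $u=0$. For sampled prompts, this is because $\Phi\mapsto-\Phi$ fixes $v_B$ and negates $\Psi$. For enumerated prompts, it is because $\delta$ is linear in $r$ and $\mathbb E[r\mid P]=0$.

The mean update is thus $-Hu$, where $H=\mathbb E[\Psi^\top D(I-\gamma P)\Psi]$ for TD and $H=\mathbb E[\Psi^\top D\Psi]$ for MC. By (1),
$$u^\top Hu\ge(1-\gamma)\mathbb E|\Psi u|_D^2\ge c|Hu|^2.$$
Hence $|u-\alpha Hu|\le|u|$, and $|u_{k+1}|\le|u_k|+C\alpha\varepsilon$. As long as the iterates remain in $\mathcal K$, induction gives
$$|u_k|\le C\varepsilon\tau,\qquad|B_{k+1}-B_k-hF(B_k)|\le h\zeta,\qquad\zeta:=C\varepsilon\tau.\tag{12}$$

**Step 3: attraction to $\mathcal T$.** Let $\pi$ be the orthogonal projection onto $\mathcal T^\perp$, and let $e=v_A-v^\circ$. Every derivative $dv_A[\Xi]$ lies in the column space of $\Phi$. For TD this gives
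$$\langle F(A),\Xi\rangle=-\mathbb E\langle(I-\gamma P)e,\,dv_A[\Xi]\rangle_D.$$
We use MC only when $v^\circ=v$, and then the same formula holds without the factor $I-\gamma P$. In particular, $F=0$ on $\mathcal T\cap\mathcal O$.

Since $e=0$ on $\mathcal T$, Taylor's formula gives $dv_A[\pi A]=e+O(|\pi A|^2)$. The hypothesis on the derivative gives $\mathbb E|e|_D^2\ge c|\pi A|^2$ near $A_\star$. By (1), there is a ball $\mathcal B\subset\mathcal K$ centered at $A_\star$ on which
$$\langle\pi A,F(A)\rangle\le-c|\pi A|^2,\qquad|F(A)|\le C|\pi A|.\tag{13}$$
It follows that $|A(t)-A_\star|+|F(A(t))|\le Ce^{-ct}$.

**Step 4: proof of (5).** Put $t_k=h(k-1)$ and $E_k=B_k-A(t_k)$. Fix a large constant $t_*$, and let $k_0$ be the first index with $t_{k_0}\ge t_*$. By (11), (12) and Grönwall's inequality, the iterates up to $k_0$ remain in $\mathcal K$ and satisfy
$$|E_k|\le C(h+\zeta+L|\theta_0|).\tag{14}$$
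For $k\ge k_0$, as long as $B_k\in\mathcal B$, (12) and (13) give
$$|\pi B_{k+1}|\le(1-ch)|\pi B_k|+h\zeta,\qquad|B_{k+1}-B_k|\le Ch|\pi B_k|+h\zeta.$$
The total displacement after $k_0$ is therefore at most $C(|\pi B_{k_0}|+\zeta\tau)$, with $C$ independent of $t_*$. Choose first $t_*$ large and then the errors small. The iterates then remain in $\mathcal B$ up to update $T$. Consequently $|\pi B_k|\le C(e^{-ct_k}+\zeta)$ for all $1\le k\le T$, which proves (5).

**Step 5: proof of (6).** Fix $k\ge k_0$. Project the segment from $A(t_k)$ to $B_k$ onto $\mathcal T$, and let $J$ be the average of the Jacobian of $F$ along the projected segment. Since $F$ vanishes on $\mathcal T$, we have $J=J\pi$. Linearizing (13) gives $\langle\pi E,JE\rangle\le-c|\pi E|^2$. Moreover,
$$F(B_k)-F(A(t_k))=JE_k+O(s_k|E_k|),\qquad s_k=e^{-ct_k}+\zeta.$$
One Euler step along the flow has error $O(h^2e^{-ct_k})$. With $\omega_k=s_k|E_k|+\zeta+he^{-ct_k}$, we get
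$$|\pi E_{k+1}|\le(1-ch)|\pi E_k|+Ch\omega_k,\qquad|E_{k+1}-E_k|\le Ch(|\pi E_k|+\omega_k).$$
Sum the first inequality and insert the result into the sum of the second:
$$|E_k|\le C(|E_{k_0}|+\zeta\tau+h)+C\sum_{j=k_0}^{k-1}hs_j|E_j|.$$
Since $\sum_jhs_j\le C(1+\zeta\tau)\le C$, the discrete Grönwall inequality removes the last sum at the cost of a constant factor. Together with (14) and the convergence of $A(t)$, this proves (6). ∎

### A.3 Theorem 1

We check the hypotheses of Lemma 2.

**An invariant plane.** Replacing $\Phi$ by $\Phi O$ has the same effect on $v_A$ as conjugating $U_1$ and $V_1$ by $O$. Only scalar matrices commute with all signed permutations. By Assumption 1, the plane of scalar pairs $(U_1,V_1)$ is therefore invariant under (9), and $\Gamma$ has $U_1=a_0I$ and $V_1=0$.

For TD, $a_0I=\mathbb E[gg^\top]$, so $a_0=\mathbb E|g|^2/d>0$. For MC under the additional hypotheses,
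$$a_0=\frac{\mathbb E[v^\top D^2r]}d=\frac{\sigma^2}d\,\mathbb E\operatorname{tr}\big(D^2(I-\gamma P)^{-1}\big)>0.$$

Take $U_1=aI$ and $V_1=\lambda aI$ with $a>0$ and $\lambda\in[0,1]$. Then $N=aJ_\lambda$, and (1) gives $x^\top J_\lambda x\ge(1-\gamma)\sigma_0|x|^2$. All these points lie in $\mathcal O$. The prediction is $\Phi w_\lambda$ with $w_\lambda=J_\lambda^{-1}g$, and it does not depend on $a$.

Let $\chi(\lambda)$ be the left side of (10). By the chain rule, (9) reads
$$\dot a=-\frac{\lambda\chi(\lambda)}{d\,a},\qquad\frac{\mathrm d}{\mathrm dt}(\lambda a)=\frac{\chi(\lambda)}{d\,a}.$$
Hence
$$a^2(1+\lambda^2)=a_0^2,\qquad\dot\lambda=\frac{(1+\lambda^2)^2}{d\,a_0^2}\,\chi(\lambda).\tag{15}$$

**The sign for TD.** We have $\partial_\lambda w_\lambda=J_\lambda^{-1}q_\lambda$. Given the task,
$$\mathbb E[\delta\,\phi(S)]=g-J_1w_\lambda=(J_\lambda-J_1)w_\lambda=(1-\lambda)q_\lambda.$$
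This proves (10). For $x\ne0$ and $y=J_\lambda^{-1}x$, we have $x^\top J_\lambda^{-1}x=y^\top J_\lambda y>0$. Also $q_\lambda\ne0$ with positive probability, because $\mathbb E[gg^\top\mid P,\Phi]\succ0$ and $\Sigma_1$ is not almost surely zero.

**The sign for MC.** Now $v_A=(I-\lambda\gamma P)^{-1}r$. Put $p=(I-\gamma P)^{-1}(I-\lambda\gamma P)^{-1}\gamma Pv_A$, which is nonzero with positive probability. Then
$$v-v_A=(1-\lambda)(I-\lambda\gamma P)p,\qquad\partial_\lambda v_A=(I-\gamma P)p.$$
By (1),
$$\langle(I-\lambda\gamma P)p,(I-\gamma P)p\rangle_D=\lambda|(I-\gamma P)p|_D^2+(1-\lambda)\langle p,(I-\gamma P)p\rangle_D\ge(1-\gamma)^2|p|_D^2.$$

In both cases, $\chi(\lambda)$ is $1-\lambda$ times a continuous positive function on $[0,1]$. By (15), $\lambda$ increases from $0$ to $1$, and the flow converges to $A_\star=(a_0/\sqrt2)A^{\mathrm{TD}}$.

**The derivative.** Near $A_\star$ we have $v_A=\Phi(\Sigma_0-\Sigma_1V_1U_1^{-1})^{-1}g$. A direction in $\mathcal T^\perp$ has the form $(dU_1,dV_1)=(\Xi,-\Xi)$. The derivative along it is a nonzero multiple of $\Phi J_1^{-1}\Sigma_1\Xi J_1^{-1}g$.

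If this vanishes almost surely, then $\Sigma_1\Xi=0$ almost surely, because $\mathbb E[gg^\top\mid P,\Phi]\succ0$. By Assumption 1, $\mathbb E[\Sigma_1^\top\Sigma_1]$ is a positive multiple of $I$. Thus $\Xi=0$, and Lemma 2 applies. ∎

**Remark 1.** Let $d=1$, let $P$ be symmetric and positive definite, and let the rewards be conditionally isotropic. The contribution of $(P,\Phi)$ to $\chi(1)$ for MC is a positive multiple of
$$\frac{\Phi^\top(I-\gamma P)^{-1}\Phi}{|\Phi|^2}-\Big(1-\frac{\gamma\Phi^\top P\Phi}{|\Phi|^2}\Big)^{-1}.$$
By Jensen's inequality, this is positive unless $\Phi$ is an eigenvector of $P$. In that case MC pushes $\lambda$ beyond $1$.

### A.4 Theorem 2

Put $\Delta=U-V$, $M=U+V$, $G=KN^{-1}$ and $z=XN^{-1}r$. Then $v_A=Gr=Uz$, and direct calculation gives
$$r+\gamma Pv_A-v_A=\gamma P\Delta z,\qquad dv_A=(I-G)\,dU\,z+\gamma GP\,dV\,z.\tag{16}$$
Let $Q=I$ for TD and $Q=(I-\gamma P)^{-1}$ for MC. The vector of conditional means of $\delta$ is $\gamma QP\Delta z$. The initial point $\Gamma$ has $U=\sigma^2\mathbb E[DQX^\top]$ and $V=0$.

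**The derivative.** On $\mathcal T\cap\mathcal O$ we have $G=(I-\gamma P)^{-1}$. So $dv_A=-\gamma GP\,\Xi XN^{-1}r$, where $\Xi=dU-dV$. It suffices to prove that
$$P\,\Xi X(P)=0\text{ almost surely}\quad\Longrightarrow\quad\Xi\in\mathcal Z.\tag{17}$$
Write $\Xi=[\Xi_1,\Xi_2]$. By Assumption 2, there is an invertible $P$, not fixed by all relabelings, such that $\Xi_1+\gamma\Xi_2P'^\top=0$ for every relabeling $P'$ of $P$.

Thus $\Xi_2$ annihilates the columns of all differences $(P'-P'')^\top$. These span a nonzero permutation-invariant subspace of $\mathbf 1^\perp$, which must be all of $\mathbf 1^\perp$. For any stochastic $\tilde P$, the columns of $(\tilde P-P)^\top$ lie in $\mathbf 1^\perp$. Hence $\Xi X(\tilde P)=\Xi X(P)=0$, proving (17).

It remains to prove that (9) converges.

**Case (a): reduction to scalars.** By relabeling invariance, every block of $U$ and $V$ remains a linear combination of the projections onto $\operatorname{span}(\mathbf 1)$ and $\mathbf 1^\perp$. These projections commute with $P$, and $D=I/n$. The flow therefore splits into one system for each of the two subspaces.

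Fix one subspace. On it, $U$ and $V$ are vectors in $\mathbb R^2$. We identify them with the affine functions $U(x)=U_1+U_2x$ and $V(x)=V_1+V_2x$. On an eigenvector of $\gamma P$ with eigenvalue $x$, the matrices $N$ and $G$ act as
$$N(x)=U(x)-xV(x),\qquad G(x)=U(x)/N(x).$$

Let $\nu$ be $\sigma^2/n$ times the mean empirical distribution of the eigenvalues of $\gamma P$ on the subspace. For MC, multiply $\nu$ by the density $1/(1-x)$. The largest point $x_+$ of its support is an atom. On $\mathbf 1^\perp$ this is our hypothesis, and on $\operatorname{span}(\mathbf 1)$ the support is $\{\gamma\}$.

Since $1-(1-x)G=x\Delta/N$, the system is the gradient flow of
$$\ell=\frac12\int(1-x)\Big(G(x)-\frac1{1-x}\Big)^2d\nu=\frac12\int\frac{x^2\Delta(x)^2}{(1-x)N(x)^2}\,d\nu.\tag{18}$$
The partial derivatives of $G(x)$ in $U(x)$ and $V(x)$ are $-xV/N^2$ and $xU/N^2$. Therefore
$$\dot M=\int\frac{x^2\Delta(x)^2}{N(x)^3}\,(1,x)\,d\nu,\qquad\dot\Delta=-\int\frac{x^2M(x)\Delta(x)}{N(x)^3}\,(1,x)\,d\nu.\tag{19}$$
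Initially $M=\Delta=M_0:=\int(1,x)\,d\nu$. The affine function $M_0$ is positive on $[-1,1]$.

**Case (a): the flow remains stable.** Consider the maximal time interval on which $N>0$ on $[-\gamma,x_+]$. By (19), $M(y)$ is nondecreasing in time for each $y\in[-1,1]$, because $1+xy>0$. Hence $M\ge M_0\ge c$ on $[-1,1]$. Also by (19), $|M|^2+|\Delta|^2$ is constant and $|\Delta|$ is nonincreasing. We show that $N\ge c$ on $[-\gamma,x_+]$, uniformly in time.

Let $p=\Delta(1)$ and $q=\Delta(-1)$. Then $p^2+q^2=2|\Delta|^2$, and
$$\begin{aligned}4N(x)&=2(1-x)M(x)+2(1+x)\Delta(x)\\&=(1-x^2)\big(M(1)+q\big)+(1-x)^2M(-1)+(1+x)^2p.\end{aligned}\tag{20}$$
By (19), $\dot p=-a_1p-a_2q$ and $\dot q=-a_2p-a_3q$, with time-dependent coefficients $a_i\ge0$. Both $p$ and $q$ start positive, and they decrease while both are positive. They never vanish together, since this system is linear. Furthermore,
$$\frac{\mathrm d}{\mathrm dt}(pq)\le-(a_1+a_3)\,pq.$$
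Once $pq\le0$, the pair therefore stays in one of the two closed quadrants where $pq\le0$. There are three possibilities.

- *Both are still positive.* Then (20) gives $4N(x)\ge(1-x)^2M(-1)$.
- *$q$ vanished first.* From then on, $p\ge0$ and $|q|\le M_0(1)\le M(1)$, because $p^2+q^2$ is nonincreasing. The same lower bound follows.
- *$p$ vanished first.* From then on, $p\le0\le q$ and $|p|\le M(-1)$. For $x\le0$, (20) gives $4N(x)\ge(1-x^2)M(1)$.

It remains to treat $0<x\le x_+$ in the third possibility. The ratio $\Delta/M$ of affine functions is monotone on $[-1,1]$, and it is nonincreasing because $q\ge0\ge p$. Thus
$$\frac{2N(x)}{(1+x)M(x)}=\frac{1-x}{1+x}+\frac{\Delta(x)}{M(x)}$$
is decreasing in $x$, and so $N(x)\ge cN(x_+)$.

Since $\ell$ is nonincreasing and $x_+>0$ is an atom, (18) gives $|\Delta(x_+)|\le CN(x_+)$. The first line of (20) then gives $(1-x_+)M(x_+)\le CN(x_+)$. Hence $N(x_+)\ge c$, as required.

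**Case (a): convergence.** The solution now exists for all time and stays in a compact subset of $\mathcal O$. By (19),
$$\frac{\mathrm d}{\mathrm dt}|\Delta|^2\le-c\int x^2\Delta(x)^2\,d\nu.$$
On $\mathbf 1^\perp$, part 3 of Assumption 2 gives two distinct nonzero points in the support of $\nu$. On $\operatorname{span}(\mathbf 1)$, the vector $\Delta$ stays parallel to $(1,\gamma)$. In both cases the integral is at least $c|\Delta|^2$.

So $\Delta\to0$ exponentially, and $M$ converges by (19). The limit has $U=V=M/2$, which is positive on $[-1,1]$. This proves (a).

**Case (b): the limit $\gamma=0$.** Where $K$ is invertible, put $W=VXK^{-1}$. Then $I-G=-\gamma GPW$. By (16), after rescaling time by $\gamma^2$, the flow is
$$\dot V=\mathbb E[\xi z^\top],\qquad\dot U=-\mathbb E[W^\top\xi z^\top],\qquad\xi=P^\top G^\top DQP\Delta z.\tag{21}$$
This field extends smoothly to $\gamma=0$ wherever $U_1$ is stable. The initial point $\Gamma$ extends smoothly as well.

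At $\gamma=0$ we have $G=Q=I$ and $z=(U_1^{-1}r;0)$. Since $\mathbb E[D]=I/n$, the flow starts from $U_1=a_0I$ with $a_0=\sigma^2/n$, and all other blocks are zero. The blocks $U_2,V_2$ stay zero. With $\Omega=\sigma^2\mathbb E[P^\top DP]\succ0$, the other two satisfy
$$\dot V_1=\Omega(U_1-V_1)(U_1^\top U_1)^{-1},\qquad\dot U_1=-(V_1U_1^{-1})^\top\dot V_1.$$

In an orthonormal eigenbasis of $\Omega$, both matrices stay diagonal. Each diagonal pair $(a,\lambda a)$ obeys (15), with $\chi$ a positive multiple of $1-\lambda$. The flow therefore converges to $A^\circ=(a_0/\sqrt2)A^{\mathrm{TD}}$, with $U_1$ stable throughout.

Fix $\rho>0$. By continuous dependence on $\gamma$, for all small enough $\gamma$ the flow (21) comes within $\rho$ of $A^\circ$ without leaving $\mathcal O$.

**Case (b): convergence.** Let $\|\Delta\|_*=\max_P|\Delta X(P)|$, with the maximum over stochastic matrices. Both $\|\Delta\|_*$ and $(\mathbb E|D^{1/2}P\Delta X|^2)^{1/2}$ are seminorms of $(\Delta_1,\gamma\Delta_2)$ that do not otherwise depend on $\gamma$. By (17) they have the same kernel. They are therefore equivalent, with constants independent of $\gamma$.

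Near $A^\circ$ we have $I-W=\Delta XK^{-1}=O(\|\Delta\|_*)$ and $G,Q=I+O(\gamma)$. On a fixed small ball around $A^\circ$ and for small $\gamma$, (21) gives
$$|\dot M|=\big|\mathbb E[(I-W)^\top\xi z^\top]\big|\le C\|\Delta\|_*^2$$
and
$$\frac12\frac{\mathrm d}{\mathrm dt}|\Delta|^2=-\mathbb E\langle\xi,(I+W)\Delta z\rangle=-2\,\mathbb E|P\Delta z|_D^2+O\big(\gamma\|\Delta\|_*^2+\|\Delta\|_*^3\big)\le-c\|\Delta\|_*^2.$$
The constants here do not depend on $\gamma$. After the flow comes within $\rho$ of $A^\circ$, the norm $|\Delta|$ decreases and the path of $M$ has length at most $C\rho^2$. For small $\rho$, the flow thus stays within $C\rho$ of $A^\circ$, and $M$ converges.

Finally, both $\Delta(0)$ and $\dot\Delta$ are orthogonal to $\mathcal Z$, because they are expectations of matrices that have $X^\top$ as a right factor. On $\mathcal Z^\perp$, the seminorm $\|\cdot\|_*$ is a norm. Hence $\Delta\to0$. The limit has $U=V$ and $|A_\star-A^\circ|\le C\rho$. Since $\rho$ is arbitrary, (b) follows. ∎

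### A.5 Corollary 1

For each test family, the matrices $N(A_\star)$ lie in a compact set of stable matrices:

- After Theorem 1, they are a fixed positive multiple of $\hat\Sigma_0-\hat\Sigma_1$.
- After Theorem 2(a), their eigenvalues are $(1-x)M(x)/2$ with $|x|\le\gamma$.
- After Theorem 2(b), they are close to a positive multiple of $I$.

The same holds throughout a small closed ball around $A_\star$. By (8) and Lemma 1, the output is within $C'e^{-c'\alpha L^2}$ of $\phi(s)^\top KN^{-1}f(u)$ evaluated at $(A_k/(\alpha L),u_k)$. This function is uniformly Lipschitz for $A$ in the ball and $|u|\le1$. It equals $\bar v(s)$ on $\mathcal T\times\{0\}$. Now apply (5). ∎

### A.6 Theorem 3

The eigenvalues of $P$ on $\mathbf 1^\perp$ are $\cos(2\pi/5)$ and $\cos(4\pi/5)$. Part 2 follows from Theorem 2(a) and Corollary 1, since $\varepsilon=e^{-c\alpha L^2}$ and $\tau=O(\alpha L^2)$.

For part 1, the rewards are centered, so $u_k=0$ for all $k$. As in Appendix A.4, the expected update splits over $\operatorname{span}(\mathbf 1)$ and $\mathbf 1^\perp$. On either subspace, let $\vartheta=(U,V)\in\mathbb R^4$ now denote $L$ times the parameters. By (7), the network acts on the eigenvalue $x$ as
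$$G_L(x)=U(x)\,\psi_L(N(x)),\qquad\psi_L(s)=\frac1L\sum_{l=0}^{L-1}(1-s/L)^l.$$
Let $\ell$ be the first expression in (18) with $G_L$ in place of $G$. Then $\vartheta_{k+1}=\vartheta_k-\alpha L^2\nabla\ell(\vartheta_k)$.

**A gradient inequality.** For $|s|\le L$ we have $\psi_L(s)\ge1/(1+|s|)$. This is clear for $s\le0$. For $s>0$ it follows from $(1-s/L)^L\le e^{-s}\le1/(1+s)$.

The support of $\nu$ has at most two points, and they are nonzero. We can therefore choose affine perturbations that satisfy, on the support,
$$dU(x)=\frac{G_L(x)-(1-x)^{-1}}{\psi_L(N(x))},\qquad dV(x)=\frac{dU(x)}x.$$
They leave $N$ unchanged on the support, so the derivative of $\ell$ along them is $2\ell$. Their norm is at most $C(1+|\vartheta|)\sqrt\ell$. As long as $|N|\le L$ on the support, it follows that
$$|\nabla\ell(\vartheta)|\ge\frac{c_1\sqrt{\ell(\vartheta)}}{1+|\vartheta|},\tag{22}$$
with $c_1>0$ independent of $L$ and $\vartheta$.

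**The iterates are bounded.** Write $\ell_k=\ell(\vartheta_k)$ and $R=\exp(4\sqrt{\ell_0}/c_1)$. This number does not depend on $L$. On the ball of radius $R+1$, the first two derivatives of $\ell$ are bounded uniformly in $L$.

Take $L$ large and $\alpha L^2$ small. A step from $|\vartheta_k|\le R$ then has length at most $1$ and satisfies $\ell_k-\ell_{k+1}\ge\frac12\alpha L^2|\nabla\ell(\vartheta_k)|^2$. Combining this with (22),
$$|\vartheta_{k+1}-\vartheta_k|\le\frac4{c_1}(1+|\vartheta_k|)\big(\sqrt{\ell_k}-\sqrt{\ell_{k+1}}\big).$$
By induction, $1+|\vartheta_k|\le\exp\big(4(\sqrt{\ell_0}-\sqrt{\ell_k})/c_1\big)\le R$ for all $k$.

**The limit.** The steps are summable, so $\vartheta_k$ converges and the gradient tends to zero. By (22), the limit has $\ell=0$ on both subspaces. It predicts every pretraining value exactly, and its expected update is zero.

If the limit were in $\mathcal T$, then on the support we would have
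$$(1-x)G_L(x)=1-(1-N(x)/L)^L\ne1,$$
because $|N(x)|<L$. This contradicts $\ell=0$.

On the test task, $Pr=0$ and $v=r\in\mathbf 1^\perp$. The prediction at any update is $G_L(0)\,r$, where $G_L(0)=1-(1-U(0)/L)^L$ and $|U(0)|\le R$. For $L\ge2R$, we conclude that $\mathrm{err}_k\ge(1-R/L)^L\ge e^{-2R}$. ∎
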